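# CONVERGENCE OF THE ARROW–HURWICZ GRADIENT PROCESS IS UNDECIDABLE FOR NONCONCAVE QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**1.** The gradient process of Arrow and Hurwicz, and its discrete form due to Uzawa [1], move the variables of a programming problem up the gradient of the Lagrange function and the multipliers down it. Maistrovskii [2] proved the basic convergence theorem for the discrete method. For a smooth concave-convex function whose saddle points form a nonempty bounded set, stable with respect to \(x\), the method with a small step \(\tau\) enters any given neighborhood of this set within \(O(1/\tau)\) iterations and stays there.

There are two known ways to tell whether the process converges at a particular solution. Under strict complementarity the projections can be removed locally, and one examines eigenvalues ([2, theorems 3 and 3′], [3]). This approach does not need concavity. Without strict complementarity one relies on concavity instead. Theorem 4 of [2] gives a sufficient condition, and Holding and Lestas [4] showed that the limiting motions for a smooth concave-convex function obey linear differential equations. It is natural to look for a test that needs neither hypothesis.

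We prove that no such test exists. *For some fixed numbers of variables and constraints, no algorithm decides whether the Arrow–Hurwicz process converges for a nonconcave quadratic program with rational data.* This holds even when the program has a unique global solution, at which the constraint gradients are linearly independent and the second-order sufficient condition is satisfied. For Uzawa's method it is likewise undecidable whether the \(O(1/\tau)\) conclusion of [2] holds. When it does hold, its constant has no computable bound in terms of the length of the data.

Two restrictions should be stated. As in [1], sign constraints on \(x\) are handled by projection, and our construction uses them. Also, the discrete statement concerns estimates that are uniform as \(\tau\to0\). We do not assert divergence for any one fixed step.

Undecidability of stability is known for other classes of systems. Blondel, Bournez, Koiran and Tsitsiklis [5] proved it for saturated linear systems, starting, as we do, from Hooper's theorem [6]. Korda [7] and Shevchenko, Liu and Liu [8] proved it for polynomial vector fields. The closest work is that of Baeumer and Kresin [9], who use homogeneous systems \(\dot z=-z+[Az]_+\). The devices of a scale variable, clipping and an accumulator appear there.

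Those classes impose no symmetry on the coefficients. In a gradient process every influence of one variable on another produces a reaction of the same size. The multipliers do not interact directly, and the only nonlinearity is a barrier at zero. Section 3 shows how to compute exactly with such barriers. Section 4 cancels the reactions along correct computations, and section 5 uses the remaining reaction to extinguish all other motions.

**2.** Let \(X\subset\mathbb R^n\) and \(Y\subset\mathbb R^m\) be products of lines and half-lines \([0,\infty)\), and let \(Z=X\times Y\). We call the corresponding coordinates *free* and *constrained*. For a symmetric matrix \(H\), consider the problem
\[
\max\{\varphi(x)=\tfrac12(Hx,x)\mid x\in X,\ (Bx)_i\ge0\text{ for constrained }y_i,\ (Bx)_i=0\text{ for free }y_i\}.\tag{1}
\]
Its Lagrange function is \(\psi(x,y)=\varphi(x)+(y,Bx)\). We call the problem *regular* if:

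1) the gradients of all constraints, including the sign constraints on \(x\), are linearly independent;
2) \(\varphi(x)<0\) for every feasible \(x\ne0\).

Condition 2) says that \(0\) is the unique global solution, and it is also the second-order sufficient condition there. Since \(\varphi=0\) at every Kuhn–Tucker point, a regular problem has only the Kuhn–Tucker point \(z=(x,y)=0\). This point need not be a saddle point of \(\psi\).

Put \(Dz=(\psi_x,-\psi_y)\), and let \(\pi\) be the projection on \(Z\). Uzawa's method is
\[
z^{k+1}=\pi(z^k+\tau_kDz^k),\qquad \tau_k>0.\tag{2}
\]
We write \(\dot g\doteq w\) for the equation \(\dot g=w\), modified to \(\dot g=[w]_+=\max(w,0)\) when \(g\) is a constrained coordinate equal to zero. The Arrow–Hurwicz process is
\[
\dot z\doteq Dz.\tag{3}
\]
Solutions are absolutely continuous, and differential relations are understood almost everywhere.

Equation (3) is the inclusion \(\dot z\in Dz-N_Z(z)\), where \(N_Z\) is the normal cone. It has a unique forward solution from each point of \(Z\), and the distance between two solutions grows at most by the factor \(e^{\|D\|t}\) [10, chapter III]. Positive multiples and locally uniform limits of solutions are solutions.

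If \(\dot g\doteq w\), then \(g\dot g=gw\), \(\dot g\ge w\) and \(|\dot g|\le|w|\). In particular, uniformly bounded families of solutions are equicontinuous. For constrained coordinates with \(\dot g\doteq w\) and \(\dot g_1\doteq w_1\) we have
\[
\dot g-\dot g_1\le w-w_1\quad\text{wherever }g>g_1,\tag{4}
\]
\[
g(t)=\max\Big\{g(0)+\int_0^tw,\ \max_{0\le t'\le t}\int_{t'}^tw\Big\}.\tag{5}
\]

**Lemma 1.** *The following statements are equivalent.*

*(a) Every solution of (3) tends to zero.*

*(b) The only solution of (3) that is defined and bounded on \((-\infty,0]\) is zero.*

*(c) There are \(C,c,\bar\tau>0\) such that \(\|z^k\|\le C\exp(-c\sum_{j<k}\tau_j)\|z^0\|\) in (2) whenever all \(\tau_j\le\bar\tau\).*

*(d) For any \(0<\varepsilon<\rho\) there are positive \(\tau(\varepsilon,\rho)\) and \(l(\varepsilon,\rho)\) such that, for a constant step \(\tau\le\tau(\varepsilon,\rho)\) and \(\|z^0\|\le\rho\), we have \(\|z^k\|\le\varepsilon\) for all \(k\ge l(\varepsilon,\rho)/\tau\).*

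When these statements hold we say that *the process converges*. Statement (d) is the conclusion of theorem 1 of [2].

**Proof.** Assume (a). By compactness of the unit sphere and continuous dependence, there is a \(T\) such that every solution halves its norm at some time not exceeding \(T\). Homogeneity then gives uniform exponential decay, and (b) follows.

Assume (b). There is a \(T\) such that \(\|z(T)\|\le\frac12\max_{[0,T]}\|z\|\) for all solutions, since otherwise a limit of shifted and normalized solutions would contradict (b). Hence the maximum of \(\|z\|\) on \([kT,(k+1)T]\) is at most half its maximum on the preceding interval. This gives (a).

Now let \(\hat z\) be the polygonal line that passes through \(z^k\) at time \(\sum_{j<k}\tau_j\), where \(\|z^0\|\le1\) and \(\tau_j\le\bar\tau\le1\). Let \(z\) solve (3) with \(z(0)=z^0\). On the \(k\)-th segment, \(Dz^k-\dot{\hat z}\in N_Z(z^{k+1})\). On \([0,T]\) all velocities are bounded, so monotonicity of \(N_Z\) gives
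\[
(\dot{\hat z}-\dot z,\hat z-z)\le\|D\|\,\|\hat z-z\|^2+C\bar\tau .
\]
By Gronwall's inequality,
\[
\max_{[0,T]}\|\hat z-z\|\le C'\sqrt{\bar\tau},\tag{6}
\]
with \(C'\) computable from \(D\) and \(T\). Under (a), choose \(T\) so that \(\|z(t)\|\le\|z(0)\|/4\) for \(t\ge T\). For small \(\bar\tau\), every block of steps with sum in \([T,T+1]\) then at least halves the norm, which proves (c). Clearly (c) implies (d). Letting \(\tau\to0\) in (d) and using (6) gives (a). Lemma 1 is proved.

**3.** A Turing machine is *immortal* if it runs forever from some configuration. Here the initial state and the entire contents of the two-sided tape are arbitrary. Hooper's theorem [6] states that no algorithm decides whether a given machine is immortal.

We first restate this problem for a piecewise quadratic map, using the familiar coding of stacks by points of a Cantor set (see [11]). Put \(\sigma(t)=[t]_+^2\). Letters introduced within a proof are local to it.

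**Lemma 2.** *There are fixed integers \(d,k\) and an algorithm that assigns to each Turing machine rational affine functions \(\ell_1,\dots,\ell_k\) on \(\mathbb R^d\) and rational vectors \(f_1,\dots,f_k\) with the following property. The map*
\[
f(S)=S+\sum_{i=1}^k\sigma(\ell_i(S))f_i
\]
*has an infinite forward orbit in \([0,1]^d\) if and only if the machine is immortal.*

**Proof.** Code letters and states by binary words of a common length, and write the state on the tape just before the scanned letter. One step of the machine rewrites a window of three words and shifts the window by one word. We stop if the window is not the code of a triple to which a rule applies. An endless run on an arbitrary binary tape gives an immortal configuration, because the words that never enter the window can be replaced by valid ones.

These steps can be executed by one fixed interpreter with a tape head and two flags, *match* and *done*. Its instructions are:

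- move the head left or right;
- set *match* to the negation of *done*;
- clear *match* unless the scanned bit has a given value;
- if *match* is set, write a given bit, move the head, or set *done*;
- stop if *done* is clear, and otherwise clear both flags and restart the program.

For each admissible window in turn, the program initializes *match*, compares the tape with that window, and returns the head. It then conditionally rewrites, shifts and sets *done*. It ends with the last instruction of the list.

The interpreter is a fixed finite automaton with three binary stacks: the two halves of the tape and the unread part of the program. A step pushes a bit, or pops a bit and branches on it, or *reloads*. A reload puts the whole program in the third stack and returns to the initial control state. We can compute an integer \(N_*\) exceeding the number of steps between reloads.

Represent the control state by a standard basis vector \(e\), and stopping by \(e=0\). Represent a stack \(b_1b_2\ldots\) by
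\[
u=3\sum_i b_i4^{-i}\in J=[0,\tfrac14]\cup[\tfrac34,1].
\]
The function \(\chi(u)=8[\sigma(u-\frac14)-2\sigma(u-\frac12)+\sigma(u-\frac34)]\) equals \(0\) for \(u\le\frac14\) and \(1\) for \(u\ge\frac34\). Pushing \(b\) replaces \(u\) by \((u+3b)/4\). Popping reads \(\chi(u)\) and replaces \(u\) by \(4u-3\chi(u)\). Add a timer that is set to \(1\) at a reload and decreases by \(1/N_*\) at every other step.

For \(e_j\in\{0,1\}\) and \(u\in[0,1]\) we have \(e_j\chi(u)=\chi(u+e_j-1)\). Thus the new values of all coordinates are linear combinations of such terms and of polynomials of degree at most two. Append check coordinates, on which nothing depends, with new values
\[
e_j^2-e_j,\qquad \pm\Big(\sum_j e_j-1\Big),\qquad (u_i-\tfrac14)(u_i-\tfrac34).
\]
Since \(t^2=\sigma(t)+\sigma(-t)\), polarization puts the resulting map in the required form. Only \(N_*\) and the number representing the program depend on the machine.

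An immortal configuration gives an orbit in the cube. Conversely, along an infinite orbit in the cube the checks force \(e\) to be a basis vector and each \(u_i\) to lie in \(J\). The timer forces a reload. At that moment, associate with each tape stack the bits obtained by repeated popping while the value stays in \(J\), completed arbitrarily. A pop exactly undoes a push and returns the pushed bit. Hence the orbit follows an endless run of the true program on this tape. Lemma 2 is proved.

**Lemma 3.** *From a Turing machine one can compute a rational system \(\dot\zeta\doteq M\zeta\), rational linear forms \(T_i(\zeta)\), and a positive integer \(N\) with the following properties. The numbers of free coordinates, constrained coordinates and forms do not depend on the machine. One free coordinate \(R\) satisfies \(\dot R=0\), and the inequalities \(T_i\le0\) imply \(|\zeta_j|\le NR\) for all \(j\). A solution on \([0,\infty)\) with \(R=1\) and all \(T_i\le0\) exists if and only if the machine is immortal.*

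**Proof.** We construct an affine system and a box. Multiplying all constant terms by \(R\) then gives the statement.

First we build a clock, which does not depend on the machine. With \(c\) free and \(\beta,e,o\) constrained, let
\[
\dot c=1-\beta,\qquad \dot\beta\doteq c+\beta,\qquad \dot e\doteq2(c+6)-k_1\beta,\qquad \dot o\doteq1-k_2e .\tag{7}
\]
The point \((c,\beta)=(-1,1)\) is an unstable focus of the first two equations. Every other solution of these equations reaches \(\beta=0\) with \(c\le0\), and then moves along this half-line to \((0,0)\).

From there it makes an *excursion* with \(\beta>0\), on which \(p=\beta-1\) satisfies \(\ddot p=\dot p-p\), with initial values \(p=-1\), \(\dot p=0\). The function \(p\) rises to \(e^{\pi/\sqrt3}\) and falls back to \(-1\), at which moment \(c=\dot p=-L<0\). Since \(p^2+\dot p^2\) is nondecreasing, \(1+L^2\ge e^{2\pi/\sqrt3}>37\). Thus \(L>6\).

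The excursion is followed by a *ramp*, on which \(\beta=0\) and \(c\) rises from \(-L\) to \(0\) at unit speed. The motion is therefore periodic, with some period \(T>6\). By the first equation, the integral of \(\beta\) over a period equals \(T\).

We use the following consequence of (5).

(∗) Suppose that \(g\) is constrained and \(\dot g\doteq w\le\bar w\), where \(\bar w\) is \(T\)-periodic with negative mean. If \(\int_{t'}^{t_*}\bar w\le0\) for all \(t'\le t_*\), then \(g(t_*+jT)=0\) for all large integers \(j\).

Near the end of an excursion \(c+6<0\), and inside an excursion \(\beta>0\). So for a large integer \(k_1>10\), statement (∗) applies to \(e\), with \(t_*\) the end of an excursion. Eventually \(e\) is periodic and equals \([c+6]_+^2\) on each ramp.

For large \(k_2\) the forcing of \(o\) then has negative mean, and \(o\) is bounded. At the focus, however, \(e\) eventually vanishes and \(o\) is unbounded. Thus on every bounded solution of (7), \((c,\beta,e)\) eventually follows the periodic motion.

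For \(i=1,2\) put
\[
\gamma_i=-e+4i(c+6)-4i^2-k_2\beta ,
\]
and let \(I_i\) be the part of a ramp where \(|c+6-2i|<1\). These two intervals are disjoint, and \(I_1\) comes first. On \(I_i\) we have \(\gamma_i=-t^2\), where \(t\) is time measured from the midpoint of \(I_i\). On the rest of the ramp \(\gamma_i\le-1\), and at both ends of an excursion \(\gamma_i\le-4\). We fix the integer \(k_2\) so large that also \(\gamma_i\le-1\) throughout the excursion.

Now take a free vector \(S\in\mathbb R^d\) and constrained variables \(g_i,P_i\) \((i\le k)\) and \(g_j^\pm\) \((j\le d)\). Put \(\Delta(P)=\sum P_if_i\). Choose an integer \(N_1\) bounding all \(\sigma(\ell_i)\) on the cube. Then choose a positive integer \(\Lambda\ge N_1\) such that \(\Lambda^2/4\) exceeds all \(|\ell_i(S)|\) and \(1+|\Delta_j(P)|\) when
\[
S\in[0,1]^d,\qquad P\in[0,N_1]^k.\tag{8}
\]
With \(\kappa=4\Lambda^2/9\), add the equations
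\[
\begin{aligned}
\dot g_i&\doteq\ell_i(S)+\Lambda^2\gamma_1,&\qquad \dot P_i&\doteq\kappa g_i-\Lambda\beta,\\
\dot g_j^\pm&\doteq1\pm\Delta_j(P)+\Lambda^2\gamma_2,& \dot S_j&=\kappa(g_j^+-g_j^-)/4 .
\end{aligned}\tag{9}
\]

Consider a bounded solution of (7), (9) that satisfies (8). The forcing of each variable \(g\) is at most \(\Lambda^2(\frac14+\gamma_i)\) for the relevant \(i\). Also \(\int_{t'}^1(\frac14-t^2)\,dt\le0\) for \(|t'|\le1\). By (∗), each \(g\) eventually vanishes outside its interval \(I_i\).

From then on \(S\) changes only in \(I_2\). The vector \(P\) is reset to zero in each excursion, because \(\Lambda T\ge N_1\), and on a ramp it changes only in \(I_1\). Therefore, on its own interval each \(g\) obeys \(\dot g\doteq a-\Lambda^2t^2\) with a constant \(a<\Lambda^2/4\).

If \(a\le0\), then \(g=0\). If \(a>0\), put \(t=\theta\sqrt a/\Lambda\). Then
\[
g=\frac{a^{3/2}}{3\Lambda}(\theta+1)^2(2-\theta)\quad\text{for }-1\le\theta\le2,
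\]
and \(g=0\) elsewhere in the interval. In both cases \(\kappa\int g\,dt=\sigma(a)\).

Consequently, after \(I_1\) we have \(P_i=\sigma(\ell_i(S))\) and \(\Delta=f(S)-S\). During \(I_2\) the coordinate \(S_j\) changes by
\[
\tfrac14[\sigma(1+\Delta_j)-\sigma(1-\Delta_j)].
\]
This equals \(\Delta_j\) if \(|\Delta_j|\le1\). Otherwise its modulus exceeds \(1\), which (8) excludes. So each period replaces \(S\) by \(f(S)\), and the machine is immortal by lemma 2.

Conversely, an infinite orbit of \(f\) in the cube defines a solution by the same formulas. By (4), \(g_j^+-g_j^-\) does not change sign during \(I_2\). Hence \(S_j\) moves monotonically between its successive values, and (8) holds at all times. The variables \(g\) are at most \(\Lambda^2\), and the clock can be started so that its variables are bounded by an absolute constant. We take \(N\) larger than all these bounds and define the box by (8) and \(|\zeta_j|\le N\). Lemma 3 is proved.

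**4.** We next embed this system in a gradient process. Let \(\zeta\) be a primal vector, \(\zeta'\) a vector of multipliers with the same sign constraints, and \(w\) a free primal vector of the same dimension. Add the forms \(\pm w_j\) to the list of the \(T_i\). For each form in the enlarged list, introduce a primal variable \(a_i\ge0\), a multiplier \(a_i'\ge0\) and a free primal variable \(b_i\). Put
\[
\psi_0=(\zeta-\zeta',M\zeta+w)+\sum_i\big[(a_i-a_i')T_i+(a_i+a_i')b_i\big].
\]
For \(w=0\), the first term is the Lagrange function of the usual quadratic program associated with a linear complementarity problem [12].

**Lemma 4.** *Process (3) for \(\psi_0\) has a bounded solution on \([0,\infty)\) with \(\inf R>0\) if and only if the machine is immortal. In that case there is such a solution with \(R=1\) and all primal coordinates at most \(N\) in modulus.*

**Proof.** If the machine is immortal, take \(\zeta'=\zeta\) from lemma 3 and set the other variables to zero.

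Conversely, the process contains the equations
\[
\dot b_i=a_i+a_i',\qquad \dot a_i\doteq T_i+b_i,\qquad \dot a_i'\doteq T_i-b_i .
\]
On a bounded solution each \(b_i\) is monotone and has a limit. Pass to a limit of forward shifts of this solution. On the limiting solution \(b_i\) is constant, so \(a_i=a_i'=0\), and hence \(T_i\le-|b_i|\le0\). In particular \(w=0\).

The equation for \(w\) now gives \(\zeta'=\zeta\), and the equation for \(\zeta'\) becomes \(\dot\zeta\doteq M\zeta\). We divide by the positive constant \(R\) and apply lemma 3. Lemma 4 is proved.

It is convenient to assign *speeds* \(d_j>0\) to the variables, that is, to use the equations \(\dot z_j\doteq d_j(Dz)_j\). Our speeds will be squares of rational numbers. The substitution \(z_j=\sqrt{d_j}\,\tilde z_j\) then restores unit speeds, and it preserves rationality, regularity and statements (a), (b) of lemma 1.

We now confine the system to a scale \(s\). Add one more primal variable \(h\ge0\), put \(v=(\zeta,w,a,b,h)\) and \(\lambda=(\zeta',a')\), and write
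\[
\psi_0-hR=\tfrac12(H_0v,v)+(\lambda,B_0v).
\]
The columns of \(B_0\) belonging to \((w,b)\) form a nonsingular triangular matrix. Hence \(B_0G=I\) for a matrix \(G\) whose rows belonging to constrained coordinates of \(v\) vanish.

Let \(l_j(v)\) run through all the forms \(\pm v_i\), so that \(\sum_j[l_j(v)]_+^2=\|v\|^2\). For each \(j\) introduce a multiplier \(\mu_j\ge0\) and a free primal variable \(\nu_j\). Fix a square integer \(K\ge4\|H_0\|+4\), and put
\[
\psi_1=\psi_0+h(s-R)+\sum_j\Big[\mu_j\Big(\frac{\nu_j}K+4Ns-l_j(v)\Big)-\frac{\nu_j^2}{2K}\Big].
\]
Give \(v,\lambda\) speed \(1\), and give \(\mu,\nu\) speed \(\Omega K\), where \(\Omega\ge1\). Then
\[
\dot\mu_j\doteq\Omega\big(Kl_j(v)-4KNs-\nu_j\big),\qquad \dot\nu_j=\Omega(\mu_j-\nu_j).\tag{10}
\]
The reaction on \(s\) has a constant sign:
\[
F=\partial\psi_1/\partial s=h+4N\sum_j\mu_j\ge0.\tag{11}
\]
Write \(\omega=(v,\lambda,\mu,\nu)\), and let \(\|\cdot\|_\infty\) be the supremum norm on \((-\infty,0]\).

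**Lemma 5.** *One can compute a square integer \(\Omega\) and a number \(C_0\) with the following property. If \(s(t)\) is continuous and bounded on \((-\infty,0]\), and \(\omega(t)\) is a bounded solution there of the process for \(\psi_1\), then*
\[
\|\omega\|_\infty+\|F\|_\infty\le C_0\|s\|_\infty .
\]

**Proof.** As in [2], we correct the squared norm by small terms that detect the undamped variables. Put
\[
E=\frac{\|v\|^2+\|\lambda\|^2}2+\frac{\|\mu\|^2+\|\nu\|^2}{2\Omega K},\qquad Q=\frac1\Omega\sum_j\mu_j[l_j(v)]_+ .
\]
Below, \(C\) denotes computable constants independent of \(\Omega\). The identity \(g\dot g=gw\) gives
\[
\dot E=(H_0v,v)-\|\nu\|^2/K+sh-4Ns\sum_j\mu_j .
\]
Each \(\dot\mu_j\) is at least its forcing in (10), and \(\|\dot v\|\le C(\|\omega\|+|s|)\). Hence
\[
\dot Q\ge K\|v\|^2-\|v\|\,\|\nu\|-C|s|\,\|\omega\|-C\Omega^{-1}\|\omega\|^2 .
\]
Since \(\|v\|\,\|\nu\|\le K\|v\|^2/2+\|\nu\|^2/(2K)\), we obtain
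\[
\dot E-\dot Q\le-\|v\|^2-\frac{\|\nu\|^2}{2K}+C|s|\,\|\omega\|+C\Omega^{-1}\|\omega\|^2 .
\]
From (10), the choice of \(G\), and the bound \(|\dot g|\le|w|\), we also have
\[
\Omega^{-1}\frac d{dt}(\mu,\nu)\ge\tfrac12\|\mu\|^2-C(\|v\|^2+\|\nu\|^2+s^2),
\]
\[
\frac d{dt}(v,G\lambda)\ge\tfrac12\|\lambda\|^2-C(\|v\|^2+\|\mu\|^2+s^2).
\]

Let \(V=E-Q-\delta\Omega^{-1}(\mu,\nu)-\delta^2(v,G\lambda)\). Then
\[
|V-E|\le\big(\sqrt{K/\Omega}+\delta K+\delta^2\|G\|\big)E.
\]
Choosing first \(\delta\) small and then \(\Omega\) large, we get
\[
E/2\le V\le2E,\qquad \dot V\le-\tfrac14\delta^2\|\omega\|^2+C's^2,
\]
with a computable \(C'\). Integration from \(-\infty\) gives the assertion. Lemma 5 is proved.

**5.** It remains to supply dynamics for \(s\). If \(s\) were simply a primal variable of \(\psi_1\), the reaction (11) would make it grow, whereas we need it to decay. We therefore obtain \(s\) by rectifying and smoothing an oscillation. The oscillator is chosen so that a force in phase with its output reduces its amplitude.

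Take primal variables \(r,s,\xi,u\) and multipliers \(r',s',\eta\), of which only \(r\) and \(r'\) are constrained. For a rational square \(\alpha>0\), define
\[
\begin{aligned}
\psi=\psi_1&+\alpha^{-1}\big[(r-r')(u-r)+(s-s')(r-s)\big]\\
&+\alpha^{-2}\big[\xi^2+\tfrac23\xi u-\tfrac43u^2+\eta(2\xi-\tfrac53u)\big].
\end{aligned}\tag{12}
\]
This is the Lagrange function of a problem of the form (1). Give \(r,r'\) speed \(100\alpha\), give \(s,s'\) speed \(\alpha/100\), and give \(\xi,u,\eta\) speed \(\alpha^2\). With \(p=r-r'\) and \(q=s-s'\), the new equations are
\[
\dot r\doteq100(u-r-p+q),\qquad \dot r'\doteq100(u-r),\tag{13}
\]
\[
100\dot s=r-s-q+\alpha F,\qquad 100\dot q=\alpha F-q,\tag{14}
\]
\[
\dot\xi=2\xi+\tfrac23u+2\eta,\qquad \dot u=\tfrac23\xi-\tfrac83u-\tfrac53\eta+\alpha p,\qquad \dot\eta=-2\xi+\tfrac53u .
\]
Put \(W=-(2\xi+3u+4\eta)-i(2\xi+\eta)\) and \(U=\operatorname{Re}W\). The pair \((W,u-U)\) determines \((\xi,u,\eta)\). Substitution shows that the last three equations are equivalent to
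\[
\dot W=iW-3\alpha p,\qquad \frac d{dt}(u-U)=-\tfrac23(u-U)+4\alpha p.\tag{15}
\]

**Lemma 6.** *Let \(\alpha<1/6\) and \(\alpha C_0\le1/2000\). Then the process for (12) converges if and only if the machine is not immortal.*

**Proof.** We begin with an estimate for the rectifier. Suppose that \(r\) and \(U\) are bounded in the past, \(|\dot U|\le3/2\), and \(\dot r\doteq100(U+e-r)\) with \(|e|\le1/200\). Then
\[
[U-\tfrac1{50}]_+\le r\le[U+\tfrac1{50}]_+.\tag{16}
\]
Indeed, the amount \(g\) by which either inequality is violated satisfies \(\dot g\le-100g\) wherever it is positive. Being bounded in the past, it is zero.

In particular, the equations
\[
\dot r\doteq100(\cos t-r),\qquad 100\dot s=r-s\tag{17}
\]
leave the unit square invariant, and so have a solution bounded on the whole line. For any such solution \(r\le1\), and by (16) the integral of \(r\) over any interval of length \(2\pi\) is at least \(2-\pi/50\). Therefore
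\[
1\ge s\ge\frac{2-\pi/50}{100(e^{\pi/50}-1)}>\frac14 .\tag{18}
\]

Suppose the machine is immortal. Take the solution of lemma 4 with \(R=1\). Put \(W=e^{it}\), \(u=U\) and \(h=\mu=\nu=0\), and take \(r'=r\), \(s'=s\) from (17). By (18), \(s-R\le0\) and \(l_j(v)-4Ns\le0\), so \(h\) and \(\mu\) do remain zero. This is a solution that does not tend to zero.

Conversely, suppose the process does not converge. By lemma 1 it has a nonzero solution bounded on \((-\infty,0]\). Put \(\rho=\alpha\|F\|_\infty\). From (11) and (14),
\[
0\le q\le\rho,\qquad q(t')\le e^{(t-t')/100}q(t)\quad(t'\le t).\tag{19}
\]
Applying (4) to (13) in both directions gives \(p\ge0\) and
\[
\dot p\le100(q-p),\quad\text{with equality wherever }r'>0.\tag{20}
\]
Hence \(p\le\rho\), and also \(p\le1.01q\) by (19).

Equations (15), (13) and (14) now give, in turn,
\[
\|u-U\|_\infty\le6\alpha\rho\le\rho,\qquad \|r\|_\infty\le\|W\|_\infty+2\rho,\qquad \|s\|_\infty\le\|W\|_\infty+3\rho .
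\]
By lemma 5, \(\rho\le\|s\|_\infty/2000\), and so \(\rho\le10^{-3}\|W\|_\infty\). If \(W\) vanished identically, these bounds and lemma 5 would make the whole solution zero. We may therefore normalize so that \(\|W\|_\infty=1\). Then \(p\), \(q\), \(|u-U|\) and \(|\dot W-iW|\) are all at most \(10^{-3}\), and (16) applies.

Write \(W=Ae^{i\theta}\). Wherever \(A\ge1/2\), equation (15) gives
\[
\dot A=-3\alpha p\cos\theta,\qquad 0.99\le\dot\theta\le1.01 .
\]
Call \([t_0,t_1]\) a *turn* if \(A\ge1/2\) on it and \(\theta\) runs from \(-1\) to \(2\pi-1\), modulo \(2\pi\). A turn has length less than \(6.4\). By (19),
\[
0.9\,q(t_0)\le q(t)\le1.1\,q(t_1)\qquad(t_0\le t\le t_1).
\]

We estimate \(\int p\cos\theta\,dt\) over a turn. For \(|\theta|\le1\) we have \(\cos\theta\ge1/2\) and \(U\ge1/4\), so \(r'=r-p>0\) by (16). The equality in (20) then gives \(p\ge0.8\,q(t_0)\) for \(-\frac12\le\theta\le1\). This part contributes at least \(q(t_0)/2\).

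The integrand can be negative only where \(\cos\theta<0\) and \(r\ge p>0\). There (16) gives \(U>-1/50\), so \(\cos\theta>-1/25\). This set has measure less than \(3.2\), and on it \(p\le1.2\,q(t_1)\). Thus
\[
\int_{t_0}^{t_1}p\cos\theta\,dt\ge\tfrac12q(t_0)-\tfrac14q(t_1).
\]
For \(\Phi=A-\frac34\alpha q\), it follows that
\[
\Phi(t_0)\ge\Phi(t_1)+\tfrac34\alpha q(t_0).\tag{21}
\]

Choose a time at which \(A>0.99\). Since \(|\dot A|\le10^{-3}\), within \(6.4\) time units before it there is an endpoint of a turn with \(\Phi\ge0.9\). Every such endpoint is preceded by a full turn, and by (21) the beginning of that turn again has \(\Phi\ge0.9\). So the turns continue indefinitely into the past.

Since \(\Phi\le1\), inequality (21) shows that the values of \(q\) at their endpoints are summable. By (19), \(q(t)\to0\) as \(t\to-\infty\).

Pass to a limit of backward shifts. We obtain a solution bounded on the whole line, with \(q=p=0\) and \(A\ge1/2\). By (14), \(F=0\), that is, \(h=0\) and \(\mu=0\). By (15), \(A\) is constant and \(u=A\cos(t+\mathrm{const})\), so (18) gives \(s\ge A/4\). The equation for \(h\) now reads \(\dot h\doteq s-R\), whence \(R\ge s\ge A/4\).

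The variables of \(\psi_0\) therefore form a bounded solution of the process for \(\psi_0\) with \(\inf R>0\). By lemma 4 the machine is immortal. Lemma 6 is proved.

**Theorem 1.** *There are fixed products of lines and half-lines \(X\subset\mathbb R^n\) and \(Y\subset\mathbb R^m\) for which no algorithm decides, given rational matrices \(H,B\) defining a regular problem (1), whether the process converges. Thus each of statements (a)–(d) of lemma 1 is undecidable on this class.*

**Proof.** The numbers of free and constrained variables in (12) do not depend on the machine. By lemma 6 and Hooper's theorem, it suffices to show that the problem is regular for a computably small \(\alpha\).

Suppose a linear combination of the constraint gradients vanishes. We examine its components along the free variables.

- The components along \(\xi\) and \(\nu\) show that the constraints belonging to \(\eta\) and \(\mu\) have zero coefficients.
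- The components along \(u\) and \(s\) then show the same for \(r'\) and \(s'\).
- The components along \((w,b)\) then show the same for \(\lambda\).

Only the sign constraints remain, and they are independent. This proves condition 1).

At a feasible point we have \(s=r\ge0\), \(\xi=5u/6\), and \(l_j(v)\le\nu_j/K+4Ns\) for all \(j\). Hence
\[
\|v\|^2\le2\|\nu\|^2/K^2+C_1s^2\tag{22}
\]
with a computable \(C_1\). The objective function at such a point is
\[
\varphi=\tfrac12(H_0v,v)+hs-\frac{\|\nu\|^2}{2K}+\frac{s(u-s)}\alpha-\frac{u^2}{12\alpha^2}.
\]
The first two terms together are at most \(K\|v\|^2/8+s^2/2\). Using (22) and \(su\le(s^2+u^2)/2\), we get
\[
\varphi\le-\frac{\|\nu\|^2}{4K}-\Big(\frac1{2\alpha}-C_2\Big)s^2-\frac{1-6\alpha}{12\alpha^2}\,u^2,\qquad C_2=\frac{KC_1}8+\frac12 .
\]
Take \(\alpha\) as in lemma 6 and also less than \(1/(2C_2)\). Then \(\varphi<0\) unless \(\nu\), \(s\) and \(u\) all vanish, and in that case the whole primal vector vanishes. This proves condition 2). Theorem 1 is proved.

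**Theorem 2.** *Consider the regular rational problems (1), with \(X,Y\) as in theorem 1, for which the process converges. No computable function of the length of the data is an admissible value of \(l(\frac12,1)\) in statement (d) for all of them.*

**Proof.** Suppose there is such a function. Given any regular problem, let \(l\) be its value, and put
\[
\Theta=\max\{\|z(l+1)\|\mid z\text{ solves (3)},\ \|z(0)\|\le1\}.
\]
If the process converges, then \(\Theta\le1/2\) by (6). If it does not, then \(\Theta\ge1\) by homogeneity. Using (6) and a finite net of initial points, we can compute \(\Theta\) to within \(1/8\). This decides convergence, contrary to theorem 1. Theorem 2 is proved.

**Observation 1.** For the local question, free variables and equality constraints are unnecessary. Replace each free coordinate \(z_j\) in \(\psi\) by \(z_j-1\), and then require \(z\ge0\). The result is the Lagrange function of a quadratic program with nonnegative variables and linear inequality constraints only. Near the translated Kuhn–Tucker point the process is unchanged. The active gradients remain independent, and the critical cone is the former feasible cone. Hence local asymptotic stability is undecidable for programs of this form as well, at local solutions satisfying linear independence and the second-order sufficient condition.

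**Observation 2.** Either of the two hypotheses that we dropped restores a finite test. If \(Z\) has no constrained coordinates, which is the case of strict complementarity, then (3) is linear and the Routh–Hurwitz test applies.

Suppose instead that (1) is regular and \(\varphi\) is concave. Let \(L\) be the subspace on which \(Hx\) and all constrained coordinates vanish. In the spirit of [2, 4], the process converges if and only if \(L\) contains no nonzero \(D\)-invariant subspace. Such a subspace carries solutions of constant norm, which proves necessity.

For sufficiency, take any solution. Its norm is nonincreasing, and for each \(g\in Z\) we have \((\dot z,z-g)\le(Dg,z-g)\). Hence every limit point \(\bar z\) of its time averages satisfies \((Dg,\bar z-g)\ge0\). Letting \(g\to\bar z\) along segments shows that \(\bar z\) is a Kuhn–Tucker point, so \(\bar z=0\).

For constrained coordinates, the nonnegative functions \(z_j\) and \(\dot z_j-(Dz)_j\) therefore have mean zero. Their integrals tend to zero on a suitable sequence of ever later and longer intervals. A limit of the corresponding shifts solves \(\dot z=Dz\), has constant norm \(\lim\|z(t)\|\), and so lies in \(L\). Its span is \(D\)-invariant. By hypothesis this span is zero, and the solution tends to zero.
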